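# Approximating Least Median of Squares: Nearly Matching Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ points in fixed dimension $d\ge2$, least median of squares regression and its quantile variants seek the thinnest slab that covers $k$ points and discards the other $z=n-k\ge1$. Erickson, Har-Peled, and Mount approximate this slab within a factor $1+\varepsilon$ in $\tilde O(n^d/(k\varepsilon))$ time. Their lower bounds do not involve $\varepsilon$ and leave polynomial gaps in $k$. We address both gaps. Let

$$B=z^{d-1}\min\{z,\ n/(k\varepsilon)\}.$$

For $1/z\le\varepsilon\le1$, we show that $\tilde O(n+B)$ randomized time suffices. Assuming the Strong Exponential Time Hypothesis (SETH), we show that $O(B/n^\delta)$ time does not suffice for any $\delta>0$, provided that $B\ge n^{1+\delta}$ and $k$ exceeds a constant depending on $d$ and $\delta$. Both results hold for vertical and for orthogonal residuals. The orthogonal lower bound requires $k\ge\log n$.

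**Keywords:** LMS regression, outliers, approximation algorithms, fine-grained complexity

## 1. INTRODUCTION

A single bad observation can move a least squares fit arbitrarily far. Rousseeuw's *least median of squares* (LMS) estimator [16] avoids this by judging a hyperplane only on the half of the data that it fits best. More generally, given $n$ points in $\mathbb R^d$ and an integer $k$, one minimizes the $k$th smallest absolute residual. The remaining $z=n-k$ points are the *outliers*.

In geometric terms, we want two parallel hyperplanes, as close together as possible, with $k$ points between them. Measuring their separation vertically (the *height*) gives the usual estimator. Measuring it perpendicularly (the *width*) gives orthogonal regression.

Erickson, Har-Peled, and Mount [8] solve both versions exactly in $O(n^d\log n)$ time with high probability, or in $O(n^d)$ expected time using an observation of Chan. Bernholt [4] attains the latter bound for height in linear space. Extending a 2-approximation of Olson [15], Erickson *et al.* also obtain a $(1+\varepsilon)$-approximation in $\tilde O(n^d/(k\varepsilon))$ time.

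These bounds do not benefit from a small number of outliers. Linear programming with violations does, and minimizes height in $O(nz^{d+1})$ time; see [14, 5] for this bound and its refinements. So do the coresets of Har-Peled and Wang [12], whose size Agarwal, Har-Peled, and Yu [1] reduced to $O(z/\varepsilon^{(d-1)/2})$. Running the approximation algorithm of [8] on such a coreset takes $\tilde O(z^{d-1}/\varepsilon^{1+(d-1)^2/2})$ time, once the coreset is built.

For constant-factor approximation, Erickson *et al.* prove lower bounds of $\Omega(z^{d-1})$ and $\Omega((n/k)^d)$, assuming that affine degeneracy testing takes $\Omega(n^d)$ time. These bounds do not explain the factor $1/\varepsilon$, and they can be far from $n^d/k$. For example, in the plane with $k=\sqrt n$ they are linear, while the algorithm takes about $n^{3/2}$ time. Their assumption has also lost some support now that 3SUM has a truly subquadratic algorithm [2]. Fischer [9] and Dutta, Polak, and Schmidt [7] have since based the hardness of several exact geometric problems on detecting arithmetic progressions.

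Our results are expressed in terms of

$$B=B(n,k,\varepsilon)=z^{d-1}\min\Bigl\{z,\ \frac{n}{k\varepsilon}\Bigr\}.$$

In Section 3, we compute a $(1+\varepsilon)$-approximation of either height or width, with high probability, in time

$$\tilde O\Bigl(n+\frac{n\,z^{d-1}}{k\varepsilon}+\frac1{\varepsilon^{d}}\Bigr).$$

When $\varepsilon\ge1/z$, the last term is redundant. The main term replaces $d-1$ factors of $n$ in the bound of [8] by factors of $z$. Compared with the coreset bound, it lowers the exponent of $1/\varepsilon$ from $1+(d-1)^2/2$ to $1$.

In Section 4, we rule out running time $O(B/n^\delta)$ whenever that quantity is at least $n$. We need $k$ to exceed a constant depending on $d$ and $\delta$ for height, and $k\ge\log n$ for width. In place of affine degeneracy we assume the following.

**Conjecture 1.1 (SETH [13], randomized form)** *For every $\alpha>0$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas on $N$ variables in $O(2^{(1-\alpha)N})$ time.*

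Under SETH, and ignoring factors of $n^{o(1)}$, we obtain in particular:

- For the median and $\varepsilon=n^{-a}$ with $0<a\le1$, the complexity is $n^{d-1}/\varepsilon$. The linear dependence on $1/\varepsilon$ is therefore optimal.
- For $k=n^a$ with $0<a<1$, the complexity of constant-factor approximation is $n^d/k$. Polynomial factors are no easier.
- For $z=n^a$ with $0<a<1$ and $\varepsilon=n^{-a'}$ with $0\le a'\le a$, the time needed beyond linear is $z^{d-1}/\varepsilon$.

As $\varepsilon$ decreases, the lower bound levels off at $z^d$, the value conjectured in [8] for the exact problem. We do not give a matching algorithm when both $z=o(n)$ and $\varepsilon<1/z$.

## 2. NOTATION AND TERMINOLOGY

Throughout, $d\ge2$ is fixed, $d+1\le k<n$, and $0\le\varepsilon\le1$, with $1/0=\infty$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors in $n$ and in the reciprocal of the accuracy. The last coordinate is *vertical*, and $e_1,\dots,e_d$ are the standard unit vectors.

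A *slab* is a set $\{p: c\le\langle u,p\rangle\le c+t\}$. It has height $t$ if $u_d=1$, and width $t$ if $\|u\|=1$. We write $\mathrm{ht}(P,k)$ and $\mathrm{wd}(P,k)$ for the least height and width of a slab containing $k$ points of $P$, counted with multiplicity.

To treat both measures together, let $U$ be either the hyperplane $u_d=1$ or the unit sphere. We require $u\in U$, call $t$ the *thickness*, and denote its optimal value by $t^*$.

We use the following result. Repeated points can be separated by infinitesimal vertical shifts, so it applies to multisets.

**Theorem 2.1 ([8])** *For both height and width, with high probability, an optimal slab can be found in $O(n^d\log n)$ time, and a $(1+\varepsilon)$-approximate slab in $\tilde O(n^d/(k\varepsilon))$ time.*

Our algorithms run on the real RAM, with square roots in the case of width. They use only algebraic computations of bounded degree, so they also run on the word RAM when coordinates are $O(\log n)$-bit integers. The lower bounds concern this word RAM setting.

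## 3. APPROXIMATION ALGORITHMS

Theorem 2.1 already gives our bound when $k<n/2$, so assume $k\ge n/2$. For the analysis, fix a set $I$ of $k$ points in an optimal slab.

We first find coordinates in which all but $\tilde O(z)$ points are bounded. Those points will be counted by table lookup, and only the others will enter an arrangement. The next lemma combines the sampling rate of Clarkson and Shor [6] with a greedy bounding box in the style of Barequet and Har-Peled [3].

**Lemma 3.1** *In $O(n)$ time, with probability bounded below by a positive constant, we can find affinely independent points $p_0,\dots,p_r\in I$ such that all but $O(z\log n)$ points of $P$ lie in the box*

$$\Bigl\{p_0+\sum_{j=1}^r\lambda_j(p_j-p_0):\ \|\lambda\|_\infty\le2^d\Bigr\}.$$

PROOF: Put each point in a sample $R$ independently with probability $1/(2z)$. With probability at least $(1-e^{-1/2})/2$, the sample is a nonempty subset of $I$. Halfspaces cut out $O(n^d)$ subsets of $P$. By a union bound, with high probability every halfspace containing $R$ misses only $O(z\log n)$ points of $P$.

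Choose any $p_0\in R$. Repeatedly let $p_j$ be the point of $R$ farthest from the affine hull of its predecessors, until that hull contains $R$. Write a point $p\in R$ as $p_0+\sum_j\lambda_j(p_j-p_0)$. Along the $j$th Gram–Schmidt direction, $p_j-p_0$ has the largest absolute component of any vector in $R-p_0$, and the earlier vectors $p_i-p_0$ have component zero. Hence $|\lambda_j|\le1+\sum_{i>j}|\lambda_i|$, which gives $|\lambda_j|\le2^{r-j}$.

Thus the box contains $R$. Since it is an intersection of $2d$ closed halfspaces, it misses $O(z\log n)$ points. □

Assume for now that this step succeeds, and translate $p_0$ to the origin. Call $p_0,\dots,p_r$ the *frame*. Points in the box are *tame*, and the others are *wild*. Define $\phi(u)=(\langle u,p_1\rangle,\dots,\langle u,p_r\rangle)$. A tame point $p$ with box coordinates $\lambda(p)$ satisfies

$$\langle u,p\rangle=\langle\phi(u),\lambda(p)\rangle.\tag{1}$$

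If a slab with normal $u$ and thickness $t$ contains the frame, then $\|\phi(u)\|_\infty\le t$.

**Lemma 3.2** *With high probability, we can find a slab containing $k$ points, of thickness at most $2(d+1)^2t^*$, in $\tilde O(n+z^{d-1})$ time.*

PROOF: Round the box coordinates of each tame point to the nearest integers, leaving $O(1)$ tame locations. Reduce every multiplicity above $z+1$ to $z+1$, and then add $2z+d$ copies of each frame point. The resulting multiset $P'$ has $O(z\log n)$ points.

For a slab of thickness $t$ containing the frame, (1) shows that rounding changes $\langle u,p\rangle$ by at most $dt/2$. So the optimal slab, thickened by a factor $d+1$, misses at most $z$ points of $P'$. Conversely, a slab missing at most $z$ points of $P'$ contains the frame and every location whose multiplicity was reduced. Thickened by a factor $d+1$, it misses at most $z$ points of $P$.

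Apply Theorem 2.1 to $P'$ with $\varepsilon=1$ and target $|P'|-z\ge z$. This takes $\tilde O(z^{d-1})$ time. □

Rounding to accuracy $\varepsilon$ could leave $\varepsilon^{-d}$ tame locations, too many to put in an arrangement. We use approximate halfspace counting instead, as in da Fonseca and Mount [10]. We include a proof of the version we need.

**Lemma 3.3** *Given $n$ points in $[-2^d,2^d]^r$, where $r\le d$, and $0<\eta\le1$, we can build the following structure in $\tilde O(n+\eta^{-d})$ time. For any $v$ with $\|v\|_\infty\le1$ and any real $c$, it returns in $\tilde O(1)$ time a number $\tilde N(v,c)$ satisfying*

$$\#\{\lambda:\langle v,\lambda\rangle\le c-\eta\}\ \le\ \tilde N(v,c)\ \le\ \#\{\lambda:\langle v,\lambda\rangle\le c+\eta\}.$$

PROOF: Rescale the points into $[-1,1]^r$. The case $v=0$ is trivial. Otherwise, dividing the query by $\|v\|_\infty$ only improves the accuracy. By building $2r$ symmetric structures, we may therefore assume $v=(a,1)$ with $a\in[-1,1]^{r-1}$. Write each point as $(x,y)$, where $y$ is its last coordinate.

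Let $\gamma$ be a power of $1/2$. Build a complete quadtree on $[-1,1]^{r-1}$, down to cells of half-side $\gamma$. For a cell $C$ with center $x_C$ and half-side $s$, we tabulate approximations to

$$N_C(a,c)=\#\{(x,y):x\in C,\ y+\langle a,x-x_C\rangle\le c\}.$$

Here $a$ ranges over a grid of spacing $\gamma/s$, and $c$ over a grid of spacing $\gamma$ in $[-d,d]$. Outside this range of $c$, the count is zero or the population of the cell.

At a leaf we ignore the inner product and take prefix sums. At an internal cell we use

$$N_C(a,c)=\sum_{C'\text{ child of }C}N_{C'}\bigl(a,\ c-\langle a,x_{C'}-x_C\rangle\bigr),$$

rounding the arguments to the grids of the children. Each of these steps changes the inequality tested for any point by $O(\gamma)$. The total error at the root, including the rounding of the query, is $O(\gamma\log(2/\gamma))$.

Each level has $O(s^{-(r-1)}(s/\gamma)^{r-1}/\gamma)=O(\gamma^{-r})$ entries. A suitable $\gamma=\Theta(\eta/\log(2/\eta))$ proves the lemma. □

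**Lemma 3.4** *Given $t>0$ and a positive integer $1/\eta$, we can either find a slab of thickness $(1+O(\eta))t$ containing $k$ points, or conclude that $t<t^*$, in $\tilde O(n+(z+1/\eta)^{d-1}/\eta)$ time.*

PROOF: Scale so that $t=1$, and apply Lemma 3.3 to the box coordinates of the tame points. Suppose $t^*\le1$, and let $u^*$ be the normal of the optimal slab. That slab contains the origin, so for some multiple $c$ of $\eta$ in $[-1,0]$, the inequalities

$$c\le\langle u,p\rangle\le c+1+\eta\tag{2}$$

hold for $u=u^*$ and all $p\in I$. We try all $O(1/\eta)$ values of $c$.

*Scores.* Put $D=d2^d$. For $u\in U$ with $\|\phi(u)\|_\infty\le1$, define its *score* as the number of wild points satisfying (2), plus

$$\tilde N\bigl(\phi(u),\,c+1+(D+2)\eta\bigr)-\tilde N\bigl(\phi(u),\,c-(D+2)\eta\bigr).$$

If the score is at least $k$, then at least $k$ points satisfy $c-(D+3)\eta\le\langle u,p\rangle\le c+1+(D+3)\eta$, and we return this slab.

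Divide $[-1,1]^r$ into closed cubes of side $\eta$, and fix one containing $\phi(u^*)$. Let $K$ be the polyhedron of vectors $u$ for which $\phi(u)$ lies in this cube and (2) holds for all wild points of $I$. By (1), every $u\in K$ and every tame $p$ satisfy $|\langle u-u^*,p\rangle|\le D\eta$. Hence every vector in the nonempty set $K\cap U$ has score at least $k$. It remains to hit this unknown set.

*Candidates.* Let $H$ consist of the hyperplanes in $u$-space bounding (2) for all wild points, together with the hyperplanes $\phi_j(u)=i\eta$ for integers $|i|\le1/\eta$. It has $m=O(z\log n+1/\eta)$ members, and they include all the hyperplanes defining $K$.

A *section* is a nonempty intersection of $U$ with at most $d-2$ members of $H$. Take one arbitrary candidate from each section. If a section is a line or circle, also take all its isolated intersections with members of $H$.

We claim that some candidate lies in $K$. Start with $U_0=U$, and suppose that $U_j$ is connected and meets $K$. If $U_j\subseteq K$, its arbitrary candidate suffices. Otherwise, $K\cap U_j$ has a boundary point relative to $U_j$. This point lies on a hyperplane $g\in H$ that does not contain $U_j$. Then $U_{j+1}=U_j\cap g$ meets $K$, and is either a single point or a flat or sphere of dimension one less. For $j<d-2$ it is again a connected section, and we continue. For $j=d-2$, the section $U_j$ is a line or circle, and the boundary point is itself a candidate. This proves the claim.

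*Time.* There are $O(m^{d-2})$ sections. We count the wild points for an arbitrary candidate directly, in $O(m)$ time. On a line or circle, we obtain the counts for all candidates by sorting and sweeping, in $O(m\log m)$ time. We discard candidates with $\|\phi(u)\|_\infty>1$ and make two counting queries for each of the rest. Each value of $c$ therefore costs $\tilde O(m^{d-1})$ time. □

**Theorem 3.5** *Given $n$ points in $\mathbb R^d$, an integer $k$ with $d+1\le k<n$, and $0<\varepsilon\le1$, we can find a slab containing $k$ points whose height (or width) is at most $1+\varepsilon$ times optimal, with high probability, in time*

$$\tilde O\Bigl(n+\frac{n(n-k)^{d-1}}{k\varepsilon}+\varepsilon^{-d}\Bigr).$$

PROOF: As noted, we may assume $k\ge n/2$. Compute a frame, and let $t_0$ be the thickness found by Lemma 3.2. If $t_0=0$, we are done.

Otherwise, divide $[0,t_0]$ into steps of length $\eta t_0/(2(d+1)^2)\le\eta t^*$. Binary search with Lemma 3.4, maintaining a lower value smaller than $t^*$ and an upper value at which a slab was found. When the two are adjacent, the upper value is at most $(1+\eta)t^*$. A suitable $\eta=\Theta(\varepsilon)$ gives the required accuracy.

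Repeat the whole procedure $O(\log n)$ times. Abandon any trial that exceeds the time bound, check each output by counting its points, and return the thinnest valid slab. □

**Corollary 3.6** *If $\varepsilon\ge1/z$ or $z=\Omega(n)$, then both height and width can be approximated within $1+\varepsilon$ in $\tilde O(n+B)$ time with high probability.*

PROOF: If $z=\Omega(n)$, use the faster algorithm of Theorem 2.1. Otherwise $k\ge n/2$ and $\varepsilon\ge1/z$. Then $B=\Theta(z^{d-1}/\varepsilon)$ and $\varepsilon^{-d}=O(B)$, so Theorem 3.5 applies. □

## 4. HARDNESS RESULTS

We place points on vertical lines, as in the GeomBase problem of Gajentaan and Overmars [11] and Fischer's extension of it [9]. The coefficients of the regression hyperplane represent a truth assignment by their residues modulo primes. Such representations go back to Stockmeyer and Meyer [17], and Williams [18] used Chinese remaindering for geometric lower bounds.

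To obtain the dependence on $k$ and $\varepsilon$, we put most of the inliers in a heavy cluster on the vertical axis. We can afford about $n/k$ such clusters. A slab of height $h$ can slide past each one through $h+1$ integer positions, so its intercept can take about $(h+1)n/k$ values. The difficulty is to make a thick slab respond to its exact position. The following lemma does this for periodic conditions.

**Lemma 4.1** *Let $A\subseteq\mathbb Z$ have period $m$, and let $L\ge1$ be coprime to $m$. There are a function $f:\mathbb Z\to\{1,\dots,m+1\}$ of period $m$ and an integer $\kappa\ge2$ such that, for every integer $y$,*

$$\sum_{c=y}^{y+L-1}f(c)=\begin{cases}\kappa&\text{if }y\in A,\\ \kappa-1&\text{otherwise.}\end{cases}$$

*If $L=1$, then $\kappa=2$.*

PROOF: Choose $1\le q\le m$ with $qL\equiv1\pmod m$, and set

$$f(c)=1+\sum_{i=0}^{q-1}\mathbf 1_A(c+iL).$$

The sum in the statement equals $L+|A\cap[y,y+qL-1]|$. The $qL-1$ integers following $y$ form a whole number of periods. So the sum is

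$$L+\frac{qL-1}{m}\,|A\cap[0,m)|+\mathbf 1_A(y).\qquad\square$$

### 4.1 Approximate Height

Fix a clause width $w$ and a constant $0<\gamma\le1/(4dw)$. Hidden constants may depend on both, and $n$ is assumed sufficiently large. Put

$$b=\lfloor\gamma\log n\rfloor,\qquad Q=2^{(b+1)w}=\Theta(n^{\gamma w}),\qquad\rho=\frac1{4dQ}.$$

**Lemma 4.2** *There is a constant $k_0$ with the following property. Suppose $k\ge k_0$ and $z\ge n^{1/d}$. There is an integer $N'$ with $\Omega(B/Q^{4d})\le2^{N'}\le n^d$ such that any $w$-CNF formula on $N'$ variables can be converted, in $n\operatorname{polylog}n$ time, into a multiset $P$ of $n$ points and an integer $h\ge0$ satisfying:*

*(a) If the formula is satisfiable, then $\mathrm{ht}(P,k)\le h$.*

*(b) Otherwise, $\mathrm{ht}(P,k)>h+\rho$.*

*(c) $h=O(\min\{k,z,1/\varepsilon\}/Q^3)$.*

*(d) $P$ is partitioned into $k$ columns. Each column lies on a vertical line, with consecutive points more than $h+\rho$ apart. These lines include the ones through $0,e_1,\dots,e_{d-1}$.*

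*All coordinates are rationals of magnitude $n^{O(1)}$, with a common denominator at most $n^{d-1}$.*

PROOF: *Parameters.* Set

$$s=\min\{k,z,1/\varepsilon\},\qquad h_0=\lfloor s/Q^3\rfloor,\qquad Y=1+\lfloor z/(2k)\rfloor,$$

$$X_1=\dots=X_{d-1}=z/Q^3,\qquad X_d=\min\{z/Q^3,\ Y(h_0+1)\}.$$

Every $X_j$ is at least $1$, because $Q^3=O(n^{3/(4d)})$. Since $Y\ge\max\{1,z/(2k)\}\ge n/(3k)$, we have $Ys\ge\frac13\min\{z,n/(k\varepsilon)\}$. Therefore $\prod_jX_j\ge B/(3Q^{3d})$.

Assign $\lfloor(\log X_j)/(b+1)\rfloor$ blocks of $b$ variables to coordinate $j$. The total number $\ell$ of blocks is at most $d/\gamma$. With $N'=b\ell$, we have

$$n^d\ge2^{N'}\ge2^{-\ell-(b+1)d}\prod_jX_j=\Omega(B/Q^{4d}).$$

*Encoding assignments.* Give each block its own prime in $(2^b,2^{b+1}]$. A vector $x\in\mathbb Z^d$ encodes an assignment as follows: a block with coordinate $j$ and prime $\pi$ receives the last $b$ bits of $x_j\bmod\pi$. The primes of coordinate $j$ have product at most $X_j$. By the Chinese remainder theorem, every assignment is encoded by some $x$ with $0\le x_j<X_j$ for all $j$.

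A *test* consists of a vector $a\in\mathbb Z^d$ and a set $A\subseteq\mathbb Z$ with a period $m$. The vector $x$ *passes* if $\langle a,x\rangle\in A$.

We make one test for each set $S$ of at most $w$ blocks. Let $m_j$ be the product of the primes of the blocks of $S$ in coordinate $j$. Put $m=\prod_jm_j$ and $a_j=m/m_j$. Then

$$\langle a,x\rangle\equiv a_jx_j\pmod{m_j},$$

and $a_j$ is invertible modulo $m_j$. Thus $\langle a,x\rangle\bmod m$ determines the values of all variables in $S$. Let $A$ be the union of the residue classes whose values satisfy every clause contained in $S$.

We also add $d$ *coordinate tests*, with $A=\mathbb Z$, $m=1$, and vectors $e_d$ and $e_j+e_d$ for $j<d$.

The number of tests is at most a constant $T$. Every test has $m\le Q$, $0\le a_j\le Q$, and $a_d\ge1$. An integer vector passes all tests exactly when it encodes a satisfying assignment.

*Choosing the height.* Let $h$ be the least integer with $h\ge h_0$ such that, for every test, $L=a_dh+1$ is coprime to $m$. If $h_0=0$, then $h=0$. In general, each of the at most $wT$ pairs of a test and a prime $\pi\mid m$ forbids at most one residue of $h$ modulo $\pi$. All our primes exceed $wT+1$, so $h\le h_0+wT$. This proves (c).

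*The points.* For each test, take $f$ and $\kappa$ from Lemma 4.1. For every integer $c$ with $0\le c\le dz/Q^2+Qh$, add $f(c)$ copies of

$$p(a,c)=\frac1{a_d}(a_1,\dots,a_{d-1},c).$$

By (c), this creates $O(z/Q)\le z/2$ points in total. Each $a_d$ divides the product of the primes of the first $d-1$ coordinates, which is at most $n^{d-1}$.

Let $k_1$ be the sum of the numbers $\kappa$ over all tests, and set $k_0=2T$. If $h=0$, then $k_1\le2T\le k$. Otherwise, $k_1=O(Q^2h)=O(k/Q)\le k$.

Next add $Y$ *heavy clusters* on the vertical axis, each of multiplicity $k-k_1$, at heights $h+i(h+1)$ for $0\le i<Y$. They use at most $Yk\le k+z/2$ points. Finally, bring the total to $n$ with *padding points* on the axis, at heights $-(h+1),-2(h+1),\dots$.

*Proof of (d).* Sort the points of each test by height and deal them cyclically into $\kappa$ columns. Any $L$ consecutive values of $c$ carry at most $\kappa$ points. Hence neighbors in a column differ in height by at least $L/a_d\ge h+1/Q$. The heavy clusters split into $k-k_1$ columns with spacing $h+1$. Append the padding points to one column of the test $e_d$. The coordinate tests supply the required vertical lines.

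*Proof of (a).* For $\theta\in\mathbb R^d$, let $\sigma(\theta,t)$ be the slab of points $p$ with

$$0\le p_d-\sum_{j<d}\theta_jp_j-\theta_d\le t.$$

It contains $p(a,c)$ exactly when

$$\langle a,\theta\rangle\le c\le\langle a,\theta\rangle+a_dt.\tag{3}$$

Let $x$ encode a satisfying assignment, with $0\le x_j<X_j$. For $\sigma(x,h)$, condition (3) selects $L$ consecutive integers. They lie in our range of $c$, and the first belongs to $A$. Each test therefore contributes $\kappa$ points. Since $0\le x_d<Y(h+1)$, the interval $[x_d,x_d+h]$ on the axis also contains a heavy cluster. The total is $k$.

*Proof of (b).* Suppose $\sigma(\theta,h+\rho)$ contains $k$ points. By (d), it contains one point from every column. The test $e_d$ has at least two columns, so the slab contains a point of nonnegative height on the axis, and hence no padding point. Thus each test contributes exactly $\kappa$ points.

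The interval (3) has length less than $L$, so it contains at most $L$ integers. Because $f\ge1$, fewer than $L$ consecutive integers carry at most $\kappa-1$ points. The interval therefore contains $L$ consecutive integers, and the first of them, $y_a$, lies in $A$. Comparing endpoints gives

$$0\le y_a-\langle a,\theta\rangle\le a_d\rho.$$

Define $x\in\mathbb Z^d$ by $x_d=y_{e_d}$ and $x_j=y_{e_j+e_d}-y_{e_d}$. Then $\|x-\theta\|_\infty\le\rho$, so every test satisfies

$$|\langle a,x\rangle-y_a|\le(d+1)Q\rho<1.$$

Both numbers are integers, so they are equal. Hence $x$ passes every test, and the formula is satisfiable. □

**Theorem 4.3** *Assume SETH. For every $d\ge2$ and $\delta>0$ there is a constant $k_0$ such that the following holds. Let $k=k(n)$ and $\varepsilon=\varepsilon(n)\in[0,1]$ be computable in $O(n)$ time, with $k_0\le k<n$ and $B\ge n^{1+\delta}$ for all large $n$. Then no bounded-error algorithm approximates $\mathrm{ht}(P,k)$ within a factor $1+\varepsilon$ in $O(B/n^\delta)$ time, even for $n$ distinct points with $O(\log n)$-bit integer coordinates.*

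*The bound for $\varepsilon=1$ also holds for approximation factor $n^c$, for any constant $c$.*

PROOF: We may assume $\delta\le1$ and that $c$ is a nonnegative integer. Take $w$ from Conjecture 1.1 with $\alpha=\delta/(3d)$. Set $\gamma=\delta/(8dw)$, so that $Q^{4d}=O(n^{\delta/2})$.

Given a $w$-CNF formula on $N$ variables, where we may assume $d\mid N$, put $n=2^{N/d}$. Lemma 4.2 applies because $z^d\ge B\ge n$, and it gives $N'\le N$. Enumerate the assignments to $N-N'$ variables, and apply the lemma to each remaining formula.

Let $\beta=\rho/(8n^c)$. Raise the $i$th point by $i\beta/n^d$. This makes the points distinct and changes the optimal height by at most $\beta$. The new optimum satisfies

$$t^*\le h+\beta\ \text{ if satisfiable},\qquad t^*>h+\rho/2\ \text{ otherwise.}\tag{4}$$

By Lemma 4.2(c), $\varepsilon h=O(Q^{-3})$, so $(1+\varepsilon)(h+\beta)\le h+\rho/2$. A $(1+\varepsilon)$-approximation therefore distinguishes the two cases. When $\varepsilon=1$ we have $h=0$, and even an $n^c$-approximation distinguishes them. Uniform scaling makes all coordinates $O(\log n)$-bit integers.

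Suppose the algorithm exists. Run it $O(N)$ times on each instance and take the majority answer. Since $B/n^\delta\ge n$, the total time, including the constructions, is

$$2^{N-N'}\,\frac{B}{n^\delta}\,N^{O(1)}\le2^Nn^{-\delta/2}N^{O(1)}=2^{(1-\delta/(2d))N}N^{O(1)}.$$

This contradicts the choice of $w$. □

### 4.2 Reducing Height to Width

Erickson *et al.* [8] pass from height to width by perturbing the points and stretching them horizontally. We follow that plan. Our columns need extra care, because a steep slab could capture many points from a perturbed column. We therefore perturb twice: first whole columns, and then individual points at random.

**Theorem 4.4** *Theorem 4.3 also holds for $\mathrm{wd}(P,k)$, provided $k\ge\log n$.*

PROOF: Let $P,h,\rho,\beta$ be as above, before the points are raised. It suffices to construct, in $n\operatorname{polylog}n$ time, a set whose optimal width satisfies (4) with high probability. Each repetition in the previous proof then uses a fresh construction.

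Choose $1/\xi$, $\Lambda$, $1/\zeta$, and $\Gamma$, in this order, each a sufficiently large constant power of $n$. Write points as $(x,y)$ with $y$ vertical. Call the horizontal position of a column its *foot*.

1. Translate column $j$ horizontally by $\xi(j,j^2,\dots,j^{d-1})$.
2. Translate each point horizontally by $\zeta v$, with $v$ chosen independently and uniformly from $\{1,\dots,n\}^{d-1}$.
3. Multiply all horizontal coordinates by $\Gamma$.

After step 1, the affine determinant of any $d$ feet is a polynomial in $\xi$. Its leading coefficient is a nonzero Vandermonde determinant, and all its coefficients have polynomially bounded numerators and denominators. For our choice of $\xi$, its lowest nonzero term dominates. Hence there is an $\omega\ge n^{-O(1)}$, independent of the later parameters, such that any $d$ feet have width at least $\omega$ in $\mathbb R^{d-1}$. In particular, the final points are distinct. Their coordinates have $O(\log n)$ bits after denominators are cleared.

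We use the following observation both before and after step 1. A slab of height at most $h+\rho$ containing $k$ points meets every column. It thus meets columns with feet at or near $0,e_1,\dots,e_{d-1}$. Its slope is therefore at most $n^{O(1)}$, with an exponent independent of our four parameters.

If the formula is satisfiable, this observation shows that steps 1 and 2 increase the required height by at most $\beta$. Step 3 preserves height, and width never exceeds height. This proves the first half of (4).

Now let the formula be unsatisfiable, and suppose that a slab of width $\tau=h+\rho/2$ contains $k$ of the final points. In the coordinates used before step 3, it has the form

$$|\langle\nu,x\rangle+\mu y-c_0|\le\tau/2,\qquad\|\nu\|^2/\Gamma^2+\mu^2=1.$$

*Case 1: $\|\nu\|\le\Lambda|\mu|$.* The slab has slope at most $\Lambda$ and height at most $\tau\sqrt{1+\Lambda^2/\Gamma^2}$. By the choice of $\zeta$ and $\Gamma$, undoing step 2 leaves $k$ points in a slab of height at most $h+3\rho/4$. The observation bounds its slope independently of $\xi$. Undoing step 1 then gives $\mathrm{ht}(P,k)\le h+\rho$, contradicting Lemma 4.2(b).

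*Case 2: $\|\nu\|>\Lambda|\mu|$.* Since $\Gamma\ge\Lambda$, we have $\|\nu\|\ge\Lambda/\sqrt2$. In direction $\nu$, the feet of the columns that contribute points span a distance of $n^{O(1)}/\Lambda+O(n\zeta)<\omega$. So at most $d-1$ columns contribute.

It remains to show that, with high probability, every slab of width $\tau$ contains fewer than $(\log n)/d$ points of every column. Fix a slab and a column before step 2 is performed. The expected number of points of the column in the slab is at most $2$, for the following reasons.

- If $|\mu|\ge1/2$, the slab meets any vertical line in an interval of length at most $2\tau$. For each fixed $v$, it thus contains at most two points of the column translated by $\zeta v$. Now average over $v$.
- If $|\mu|<1/2$, some coordinate satisfies $|\nu_i|\ge\Gamma/(2d)>\tau/\zeta$. Once the other coordinates of $v$ are fixed, at most one value of $v_i$ puts a given point in the slab. Each point therefore lands there with probability at most $1/n$.

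By independence, at least $j$ points land in the slab with probability at most $2^j/j!$. For $j=\lceil(\log n)/d\rceil$, this is $n^{-\Omega(\log\log n)}$. The points have at most $n^d$ possible positions in total, and slabs cut out only $n^{O(1)}$ subsets of these positions. A union bound over these subsets and over the columns proves the claim.

With high probability, then, every slab in Case 2 contains fewer than $\log n\le k$ points. This proves the second half of (4). □

## References

[1] P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.* 39:38–58, 2008.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] G. Barequet and S. Har-Peled. Efficiently approximating the minimum-volume bounding box of a point set in three dimensions. *J. Algorithms* 38:91–109, 2001.

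[4] T. Bernholt. Computing the least median of squares estimator in time $O(n^d)$. *Proc. ICCSA*, 2005.

[5] T. M. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.* 34:879–893, 2005.

[6] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4:387–421, 1989.

[7] S. Dutta, A. Polak, and J. Schmidt. Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694, 2026.

[8] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Proc. 20th Sympos. Comput. Geom.*, 2004. Journal version: *Discrete Comput. Geom.* 36:593–607, 2006.

[9] N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

[10] G. D. da Fonseca and D. M. Mount. Approximate range searching: The absolute model. *Comput. Geom.* 43:434–444, 2010.

[11] A. Gajentaan and M. H. Overmars. On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* 5:165–185, 1995.

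[12] S. Har-Peled and Y. Wang. Shape fitting with outliers. *SIAM J. Comput.* 33:269–285, 2004.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62:367–375, 2001.

[14] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14:365–384, 1995.

[15] C. F. Olson. An approximation algorithm for least median of squares regression. *Inform. Process. Lett.* 63:237–241, 1997.

[16] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.* 79:871–880, 1984.

[17] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *Proc. 5th ACM Sympos. Theory Comput.*, 1–9, 1973.

[18] R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*, 2018.
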